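# Revisiting the complete graph: optimal dynamic graphs for decentralized SGD with local updates and Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic graphs for decentralized SGD (DSGD) are designed to imitate the complete graph. We show that this target is suboptimal when nodes perform many local updates, and we determine the optimum. We consider non-convex losses with Lipschitz gradients and Hessians, bounded heterogeneity, noise with bounded fourth moments, a constant learning rate, and data-independent graphs. With $n\ge4$ nodes and $T\ge2$ local updates per round, the complete graph needs $\Theta(1/(nT\epsilon^2)+\epsilon^{-3/2})$ rounds in the worst case to reach a small accuracy $\epsilon$. Over all nonnegative dynamic graphs of any degree, the optimal second term is $\min\{\epsilon^{-3/2},\sqrt n\,\epsilon^{-5/4}\}$, and randomized 1-peer circulant graphs attain it. With signed weights, the optimal second term is $\epsilon^{-5/4}$, and a randomized 1-peer graph attains it when $T\le n^2$. The lower bounds cover random and aperiodic graphs.

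## 1 Introduction

Sparse graphs for decentralized learning are usually judged by how quickly they reproduce global averaging. The 1-peer exponential graph [3] reproduces it exactly when $n$ is a power of two, and the base-$(k+1)$ graph [4] does so for every $n$. Niwa et al. [1] treated mixing matrices as spatial filters and obtained the null-cascade graph, which adds commutativity and uniform degree.

Their experiments use $T=10$ or $100$ local updates per round, and they observe that a longer periodic interval need not reduce performance. They leave open how graph quality should be measured [1, Appendices F and I]. We study the underlying question: *which dynamic graph minimizes the number of rounds of this algorithm?* Table 1 gives the worst-case answer, up to constant factors.

Table 1: Round complexity is of order $1/(nT\epsilon^2)+D(\epsilon)$ under Assumptions 1–3, for $n\ge4$, $T\ge2$ and a constant learning rate. The last column counts the rounds needed for accuracy $(nN)^{-1/2}$ with $\mathcal O(N)$ local updates per node, for large $N\ge n^3$.

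| Graph | Max. degree | $D(\epsilon)$ | Rounds for linear speedup |
|---|---|---|---|
| Complete | $n-1$ | $\epsilon^{-3/2}$ | $(nN)^{3/4}$ |
| Nonnegative, finite-time convergent, period $\le n/8$ (Sec. 3) | any | at least $\epsilon^{-3/2}$ | at least $(nN)^{3/4}$ |
| Optimal nonnegative (Secs. 4.1, 5) | 1 | $\min\{\epsilon^{-3/2},\sqrt n\,\epsilon^{-5/4}\}$ | $n^{9/8}N^{5/8}$ |
| Optimal signed (Secs. 4.2, 5) | 1 if $T\le n^2$ | $\epsilon^{-5/4}$ | $(nN)^{5/8}$ |

In the setting of Table 1, the contributions are as follows.

**Identifying the limit of finite-time convergence.** A nonnegative graph that averages exactly within $n/8$ rounds inherits the drift of the complete graph (Sec. 3).

**Proposing two 1-peer graphs.** The *round-trip graph* is nonnegative and circulant, so it is commutative and has uniform degree. The *drift-null graph* uses one negative self-weight in each period of 26 rounds. Neither changes the update rule or stores an auxiliary vector (Sec. 4).

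**Proving optimality over all graphs.** Matching lower bounds show that increasing the degree of a nonnegative graph gains at most a constant factor, whereas nonnegativity can cost a factor $\sqrt n$ (Sec. 5). These results concern the choice of graph for DSGD. Methods that change the update rule can do better (Appendix C).

## 2 Preliminaries

### 2.1 DSGD with local updates and its complexity

The nodes minimize $f=\frac1n\sum_if_i$ on $\mathbb R^d$. Their models $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ start at a common point. Round $r=0,\dots,R-1$ consists of

$$\text{(i) } T\text{ updates }\ \mathbf X\leftarrow\mathbf X-\eta\nabla F(\mathbf X),\qquad\text{(ii) }\ \mathbf X\leftarrow\mathbf X\boldsymbol W^{(r)},$$

where $\nabla F$ collects the local stochastic gradients. This is Algorithm 6 of [1]. We write $N=RT$, $\gamma=\eta T$ and $\boldsymbol J=\frac1n\mathbf 1\mathbf 1^\top$. The mean model before update $t$ is $\bar{\mathbf x}^t$.

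**Definition 1** (Dynamic graph). *A dynamic graph is a possibly random sequence $(\boldsymbol W^{(r)})$ of real matrices whose rows and columns sum to one, chosen independently of the losses and the data. It is nonnegative if all its entries are nonnegative. It is 1-peer if each row and column has at most one nonzero off-diagonal entry.*

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, each $\nabla^2f_i$ is $M$-Lipschitz, and $f(\bar{\mathbf x}^0)-\inf f\le f_0$.*

**Assumption 2.** *Given the past and the graph, the gradient noises $\xi_i^t$ are independent across nodes, have mean zero, and satisfy $\mathbb E\|\xi_i^t\|^4\le\sigma^4$.*

**Assumption 3.** *For all $\mathbf x$, $\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$.*

**Definition 2** (Round complexity). *The complexity $R_\epsilon$ of a graph is the least $R\ge2$ for which some constant $\eta>0$ guarantees*

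$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\epsilon\tag{1}$$

*for every problem, in every dimension, that satisfies Assumptions 1–3.*

Throughout, $n\ge4$, $T\ge2$, and $L,M,\sigma,\zeta,f_0$ are fixed positive numbers. We take $\epsilon\le\epsilon_0$. The threshold $\epsilon_0$, the constants $C$, and those hidden in $\lesssim,\mathcal O,\Theta$ depend only on these five numbers.

### 2.2 Baseline graphs

Index the nodes by $\mathbb Z_n$, and let $\boldsymbol\Pi_u$ move the model at node $i$ to node $i+u$. The *complete graph* uses $\boldsymbol W^{(r)}=\boldsymbol J$, which gives FedAvg. The *lazy shift graph*, a form of the 1-peer EquiDyn graph [5], uses $\frac12(\boldsymbol I+\boldsymbol\Pi_u)$ with a fresh uniform $u$ in each round.

**Theorem 1** (Baseline complexity, cf. [2]). *Both graphs satisfy $R_\epsilon\lesssim1/(nT\epsilon^2)+\epsilon^{-3/2}$.*

This is the standard rate. A short derivation is included in Appendix A.4.

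## 3 Revisiting the complete graph

### 3.1 Drift response

The following calculation motivates our constructions and is not part of the proofs. Freeze the local gradients, and consider a nonzero spatial frequency at which they have amplitude $\hat g$. Let $H^{(r)}$ be the response of a circulant $\boldsymbol W^{(r)}$ at that frequency. At update $s$ of round $r$, the disagreement among the nodes is $-(\gamma\kappa_r+\eta s)\hat g$, where $\kappa_{r+1}=H^{(r)}(\kappa_r+1)$. Its time average is

$$-\gamma\Big(\bar\kappa+\frac{T-1}{2T}\Big)\hat g.\tag{2}$$

Differences between the local Hessians convert this average into a bias of the mean model.

The complete graph sets $\bar\kappa=0$ and leaves the second term of (2). To nullify (2), the graph must produce a *negative* $\bar\kappa$. A model should thus arrive at a node displaced against the direction in which that node will push it.

### 3.2 Limit of finite-time convergence

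**Theorem 2** (Fast exact averaging retains the drift). *Suppose that a graph is nonnegative and that every $\lfloor n/4\rfloor$ consecutive mixing matrices have product $\boldsymbol J$. Then*

$$R_\epsilon\gtrsim\frac1{nT\epsilon^2}+\frac1{\epsilon^{3/2}}.$$

The proof is in Appendix B. The hypothesis holds for the complete graph and for every nonnegative finite-time convergent graph of period at most $n/8$. For large $n$, this includes the base-$(k+1)$ graph and, when $n$ is a power of two, the 1-peer exponential graph.

## 4 Proposed graphs

### 4.1 Round-trip graph

A nonnegative graph can make $\bar\kappa$ negative by sending each model through all the nodes before it returns.

**Definition 3** (Round-trip graph). *Divide the rounds into blocks of length $2n$. For each block, draw a uniform ordering $S_1,\dots,S_n$ of $\mathbb Z_n$ and an independent uniform $u\in\mathbb Z_n$. Put $S_{2n+1-j}=S_j$. The $j$-th mixing matrix of the block is*

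$$\boldsymbol\Pi_{S_{j+1}-S_j}\quad(1\le j<2n),\qquad\tfrac12(\boldsymbol I+\boldsymbol\Pi_u)\quad(j=2n).$$

Each model visits the nodes in random order, retraces its route, and is then averaged with one peer. A shared seed suffices to generate the graph. The reversal follows Strang splitting [11] and flip-flop ordering [12].

**Theorem 3** (Complexity of the round-trip graph). *The round-trip graph satisfies*

$$R_\epsilon\lesssim\frac1{nT\epsilon^2}+\frac{\sqrt n}{\epsilon^{5/4}}+\frac n\epsilon.$$

### 4.2 Drift-null graph

A negative weight can nullify (2) without a tour of the network.

**Definition 4** (Drift-null graph). *Put $\alpha_0=0$, $\alpha_1=\dots=\alpha_{24}=\frac12$ and $\alpha_{25}=-\lambda$, where*

$$\lambda=\frac{23+2^{-24}+13(T-1)/T}{2-2^{-24}}.$$

*For $r\ge1$ and $j=r\bmod26$, let $\boldsymbol W^{(r-1)}=\alpha_j\boldsymbol I+(1-\alpha_j)\boldsymbol P^{(r)}$. Here the $\boldsymbol P^{(r)}$ are independent uniform permutation matrices. The dense version replaces each $\boldsymbol P^{(r)}$ by $\boldsymbol J$.*

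With $\kappa_0=0$ and $\kappa_j=\alpha_j(\kappa_{j-1}+1)$, this choice of $\lambda$ gives

$$\sum_{j=0}^{25}\Big(\kappa_j+\frac{T-1}{2T}\Big)=0.\tag{3}$$

The 24 averaging rounds offset the amplification caused by the negative weight. We have not optimized this number.

**Theorem 4** (Complexity of the drift-null graph). *The drift-null graph satisfies*

$$R_\epsilon\lesssim\frac1{nT\epsilon^2}+\frac1{\epsilon^{5/4}}+\frac1{n^{1/3}\epsilon^{4/3}}.$$

*The last term can be omitted if $T\le n^2$. For the dense version, it can be omitted for every $T$.*

Theorems 3 and 4 are proved in Appendix A.

## 5 Optimality over all dynamic graphs

**Theorem 5** (Optimal round complexity). *Under Assumptions 1–3, for $n\ge4$, $T\ge2$ and $\epsilon\le\epsilon_0$,*

$$\min_{\text{nonnegative graphs}}R_\epsilon=\Theta\Big(\frac1{nT\epsilon^2}+\min\Big\{\frac1{\epsilon^{3/2}},\frac{\sqrt n}{\epsilon^{5/4}}\Big\}\Big),\qquad\min_{\text{all graphs}}R_\epsilon=\Theta\Big(\frac1{nT\epsilon^2}+\frac1{\epsilon^{5/4}}\Big).$$

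*Neither minimum restricts the degree. The first order is attained by the lazy shift graph if $\epsilon\ge n^{-2}$, and by the round-trip graph otherwise. The second is attained by the dense drift-null graph, and by its 1-peer version if $T\le n^2$.*

The proof is in Appendix B. On quadratic losses, a nonnegative graph acts as a mixture of single models walking through the network. A walk needs about $n$ rounds to visit all the nodes, and its fluctuation during that time creates a bias of fixed sign. No mixture of walks can cancel this bias.

**Discussion.** The noise term dominates after order $(nT)^3$ rounds on the complete graph. The optimal thresholds are $n^3T^{5/3}$ for nonnegative graphs and $(nT)^{5/3}$ for signed graphs. At a fixed accuracy, the largest gains over the complete graph are of order $T^{1/3}$ and $(nT)^{1/3}$, respectively.

For the last column of Table 1, put $\epsilon=(nN)^{-1/2}$ with $N\ge n^3$, so that $D(\epsilon)\le N$. Every $T\ge2$ requires at least order $D(\epsilon)$ rounds. The choice $T=\max\{2,\lceil N/D(\epsilon)\rceil\}$ achieves this with $\mathcal O(N)$ local updates.

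## 6 Conclusion

Under Assumptions 1–3, we determined the optimal worst-case round complexity of constant-step DSGD with local updates over all data-independent dynamic graphs. One peer suffices for the nonnegative optimum. With many local updates, rapid exact averaging is suboptimal at intermediate accuracies, because the graph must also counteract the drift between communications.

# A Technical details for the graphs in Sec. 4

We divide the updates into blocks of length $B$ and assume that $\Gamma=\eta B$ is below a sufficiently small constant. Let $\mathcal F_b$ be the history before block $b$, let $z_b$ be the mean model at its start, and put $a_b=\mathbb E\|\nabla f(z_b)\|^2$. Within a block, time restarts at zero and

$$g=\nabla f(z_b),\quad g_i=\nabla f_i(z_b)-g,\quad A_i=\nabla^2f_i(z_b),\quad\bar A=\tfrac1n\textstyle\sum_iA_i,\quad K_i=A_i-\bar A.$$

Thus $\sum_ig_i=0$, $\sum_iK_i=0$ and $\|K_i\|\le2L$. We often use Grönwall's inequality: if $c_t\le c+C\eta\sum_{s<t}c_s$ for $t\le B$, then $c_t\le e^{C\Gamma}c$.

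## A.1 Descent over blocks

**Lemma 1.** *Suppose $z_{b+1}-z_b=-\Gamma g+q_b+e_b$, where*

$$\mathbb E[q_b\mid\mathcal F_b]=0,\qquad\mathbb E\|q_b\|^2\lesssim\Gamma v,\qquad\mathbb E\|e_b\|^2\lesssim\Gamma^2\beta_b.$$

*Suppose also that $\mathbb E\|\bar{\mathbf x}^t-z_b\|^2\lesssim\beta_b$ throughout block $b$, and that the averages over blocks satisfy $\bar\beta\lesssim\Gamma^2\bar a+v$. If $B$ divides $N$, the left side of (1) is $\lesssim1/(\gamma R)+v$.*

*Proof.* Smoothness and $\mathbb E\langle g,e_b\rangle\le\Gamma a_b/2+C\Gamma\beta_b$ give

$$\mathbb Ef(z_{b+1})\le\mathbb Ef(z_b)-\Gamma a_b/4+C\Gamma(v+\beta_b).$$

Sum over $b$ and absorb $C\Gamma^2\bar a$ to get $\bar a\lesssim1/(\gamma R)+v$. Finally, $\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\lesssim a_b+\beta_b$ within block $b$. ∎

## A.2 Random orderings

**Lemma 2.** *Fix the $g_i$ and $K_i$. Let $\pi$ be a uniform ordering of the nodes, and let $0\le j\le n$.*

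1. *$\mathbb E\|\sum_{l\le j}g_{\pi_l}\|^4\lesssim n^2$.*
2. *Let a vector $y=y(\pi)$ satisfy $\mathbb E\|y\|^2\le\theta^2$. Suppose that $\sum_\varsigma\mathbb E\|y(\pi)-y(\pi\circ\varsigma)\|^2\le\theta^2$ for every family of disjoint transpositions $\varsigma$. Then $\mathbb E\|\sum_{l\le j}K_{\pi_l}y\|^2\lesssim n\theta^2$.*
3. *For deterministic $|c_{ll'}|\le4$, $\ \mathbb E\|\sum_{l,l'}c_{ll'}K_{\pi_l}g_{\pi_{l'}}\|^2\lesssim n^2$.*

*Proof.* In the first two parts, we may assume $0<j<n$. Put $h=\min\{j,n-j\}$. Since $\sum_iK_i=0$,

$$\sum_{l\le j}K_{\pi_l}=\frac{n-h}n\operatorname{avg}_{\mathcal M}\sum_{(l,l')\in\mathcal M}(K_{\pi_l}-K_{\pi_{l'}}),$$

where $\mathcal M$ ranges over the matchings of size $h$ between positions $\le j$ and positions $>j$. The same identity holds for the $g_i$. By convexity, it suffices to treat one matching. Condition on $\pi$ up to its $h$ swaps. The remaining randomness consists of independent uniform signs $s_1,\dots,s_h$.

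For part 1, the sum is $\sum_as_ad_a$ with $\sum_a\|d_a\|^2\le2n\zeta^2$. Its fourth moment is at most $3(2n\zeta^2)^2$.

For part 2, the sum is $\sum_as_aD_ay$ with $\|D_a\|\le4L$. Write $y=y_a+s_ay_a'$, where $y_a,y_a'$ do not depend on $s_a$. Then $\sum_a\mathbb E\|y'_a\|^2\le\theta^2$, and

$$\sum_as_aD_ay=\sum_as_aD_ay_a+\sum_aD_ay'_a.$$

By Cauchy–Schwarz, the last sum has second moment $\lesssim n\theta^2$. The diagonal terms in the square of the first sum also total $\lesssim n\theta^2$. For $a\ne b$, let $\mathbb E_a$ denote averaging over $s_a$. Then

$$\mathbb E\,s_as_b\langle D_ay_a,D_by_b\rangle=\mathbb E\langle D_a\mathbb E_ay'_b,D_b\mathbb E_by'_a\rangle\lesssim\mathbb E\|y_a'\|^2+\mathbb E\|y_b'\|^2.$$

Summing over $a,b$ proves part 2.

For part 3, the terms with $l=l'$ have total norm $\lesssim n$. Expand the square of the remaining sum. A position occurring only once in a term can be summed out. Given the nodes at the other positions, the mean of its factor is minus the sum of the corresponding factors at those nodes, divided by at least $n-3$.

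This operation applies twice to a term with four distinct positions, and once to a term with three. Terms with four, three and two distinct positions therefore have expectations $\mathcal O(n^{-2})$, $\mathcal O(n^{-1})$ and $\mathcal O(1)$. There are $\mathcal O(n^4)$, $\mathcal O(n^3)$ and $\mathcal O(n^2)$ such terms, respectively. ∎

## A.3 Proof of Theorem 3

Take $B=2nT$, so that $\Gamma=2n\gamma$ and $\eta\le\gamma\le1/n$. Model $m$ visits the nodes $\pi_j=m+S_j$, which form a uniform ordering for each fixed $m$. Let $i(t)$ be its node, $x^t$ its value and $\xi^t$ its noise at update $t$. Bars denote averages over $m$.

Let $\Delta_i$ be the deviation of node $i$ from $z_b$ at the start of the block, and put $U_b^4=\mathbb E\frac1n\sum_i\|\Delta_i\|^4$. Define

$$\begin{aligned}w^{t+1}&=w^t-\eta(g_{i(t)}+A_{i(t)}w^t),&w^0&=\Delta_{\pi_1},\\ q^{t+1}&=q^t-\eta(\xi^t+A_{i(t)}q^t),&q^0&=0,\end{aligned}$$

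and define $\rho^t$ by $x^t=z_b-\eta tg+w^t+q^t+\rho^t$.

**Step 1: Noise and nonlinear remainder.** The sum $\eta\sum_{s<t}g_{i(s)}$ is $\pm\gamma$ times a convex combination of two prefix sums of the $g_{\pi_l}$. Its $L^4$ norm is therefore $\lesssim\gamma\sqrt n$ by Lemma 2(1). Burkholder's inequality gives the same bound for $\eta\sum_{s<t}\xi^s$. By Grönwall,

$$\mathbb E\|w^t\|^4+\mathbb E\|q^t\|^4\lesssim U_b^4+\gamma^4n^2.$$

Taylor's theorem gives

$$\|\rho^{t+1}-\rho^t\|\le\eta\big(L\Gamma\|g\|+L\|\rho^t\|+\tfrac M2\|w^t+q^t\|^2\big).$$

Consequently,

$$\mathbb E\|\bar\rho^t\|^2\lesssim\Gamma^2\beta_b,\qquad\text{where }\ \beta_b:=\Gamma^2a_b+U_b^4+\gamma^4n^2+\eta/n.\tag{4}$$

Given $\mathcal F_b$ and $S$, the vector $\bar q^t$ is a linear combination of the noises, with fixed matrix coefficients of norm $\lesssim\eta/n$. It has conditional mean zero, and $\mathbb E\|\bar q^t\|^2\lesssim\Gamma\eta/n$.

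**Step 2: Cancellation along the route.** In this step we condition on $\mathcal F_b$ and put $\theta^2=\frac1n\sum_i\|\Delta_i\|^2+\gamma^2n$. As in Step 1, $\|w^t\|_{L^2}\lesssim\theta$. Each node holds exactly one model, so

$$\bar w^t=-\eta\bar A\sum_{s<t}\bar w^s-\bar Q^t,\qquad Q^t:=\eta\sum_{s<t}K_{i(s)}w^s.\tag{5}$$

With $V^t=\eta\sum_{s<t}K_{i(s)}$, summation by parts gives

$$Q^t=V^tw^t+\eta\sum_{s<t}V^{s+1}A_{i(s)}w^s+G^t,\qquad G^t:=\eta^2\sum_{s'\le s<t}K_{i(s')}g_{i(s)}.$$

We apply Lemma 2(2) to $y=w^s$ and $y=A_{i(s)}w^s$. Swapping two positions changes the node in at most four rounds. Suppose the swap involves neither position 1 nor the position used at update $s$. Grönwall then bounds the $L^2$ change in $y$ by $C\gamma(1+\theta)$. A disjoint family contains at most two other swaps, and each of them changes $y$ by $\lesssim\theta$. The squared changes thus sum to $\lesssim n\gamma^2(1+\theta^2)+\theta^2\lesssim\theta^2$.

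Since $V^t$ is $\pm\gamma$ times a convex combination of prefix sums of the $K_{\pi_l}$, we obtain

$$\|V^tw^t\|_{L^2}+\|V^{s+1}A_{i(s)}w^s\|_{L^2}\lesssim\gamma\sqrt n\,\theta.$$

Lemma 2(3) gives $\|G^t\|_{L^2}\lesssim\gamma^2n\le\gamma\sqrt n\,\theta$. By (5) and Grönwall, $\|\bar w^t\|_{L^2}\lesssim\gamma\sqrt n\,\theta$ for all $t\le B$.

At the end of the block, $V^B=0$. The route is a palindrome, so the sum defining $G^B$ equals the corresponding sum over $s'\ge s$. Adding the two sums and using $\sum_sg_{i(s)}=0$ yields

$$2G^B=\eta^2\sum_{s<B}K_{i(s)}g_{i(s)},\qquad\text{so}\quad\|G^B\|\lesssim\Gamma\eta.$$

Hence (5) gives $\|\bar w^B\|_{L^2}\lesssim\Gamma(\gamma\sqrt n\,\theta+\eta)$. Removing the conditioning, and using Step 1 and $\eta^2\le\eta/n$, we get

$$\mathbb E\|\bar w^B\|^2\lesssim\Gamma^2\beta_b,\qquad\mathbb E\|\bar{\mathbf x}^t-z_b\|^2\lesssim\beta_b.\tag{6}$$

**Step 3: Disagreement between blocks.** Let $\|\cdot\|_*$ be the $L^4$ norm over both the randomness and a uniform model index. Write $g_i(x)=\nabla f_i(x)-\nabla f(x)$. The increment of $x^t-\bar{\mathbf x}^t$ is $-\eta$ times the sum of

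$$g_{i(t)},\qquad\xi^t-\bar\xi^t,\qquad g_{i(t)}(\bar{\mathbf x}^t)-g_{i(t)},$$

and a term of norm at most $2L\|x^t-\bar{\mathbf x}^t\|_*$.

The third displayed term has norm at most $2L\|\bar{\mathbf x}^t-z_b\|$ for each model, and mean square at most $4\zeta^2$ over the models. By (6), its $\|\cdot\|_*$ norm is $\lesssim\beta_b^{1/4}$. Step 1 bounds the partial sums of the first two terms. Therefore

$$\|x^B-\bar{\mathbf x}^B\|_*\le e^{2L\Gamma}\big(U_b+C\gamma\sqrt n+C\Gamma\beta_b^{1/4}\big).$$

The final mixing averages a uniform node with an independent uniform node. For independent copies $Z,Z'$ of a centered vector,

$$\mathbb E\|(Z+Z')/2\|^4\le\tfrac1{16}\big(2\mathbb E\|Z\|^4+6(\mathbb E\|Z\|^2)^2\big)\le\tfrac12\mathbb E\|Z\|^4.$$

For small $\Gamma$, it follows that

$$U_{b+1}^4\le\tfrac34U_b^4+C(\Gamma^2a_b+v),\qquad v:=\gamma^4n^2+\eta/n.$$

Since $U_0=0$, we have $\bar\beta\lesssim\Gamma^2\bar a+v$.

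**Step 4: Learning rate.** By (4) and (6), Lemma 1 applies with $q_b=\bar q^B$ and $e_b=\bar w^B+\bar\rho^B$. The error is

$$\lesssim\frac1{\gamma R}+\frac\gamma{nT}+\gamma^4n^2.$$

Take $\gamma$ to be a small constant times $\min\{nT\epsilon,\ \epsilon^{1/4}/\sqrt n,\ 1/n\}$. Then take $R$ to be a multiple of $2n$ of order $1/(\gamma\epsilon)$. ∎

## A.4 Proofs of Theorems 4 and 1

Take $B=26T$. Each block begins just before the mixing with self-weight $\alpha_0=0$. The first block needs no such mixing, because all models start equal. Let $\Delta^t$ be the matrix of deviations from $\bar{\mathbf x}^t$, and write $|Z|=\|Z\|_F/\sqrt n$.

**Step 1: Stability.** A local update maps $u=(\mathbb E|\Delta|^4)^{1/4}$ to at most $(1+\eta L)u+\eta(\sigma+\zeta)$.

For centered $Z$, the quantity $|Z(\boldsymbol I+\boldsymbol P)/2|^2$ is at most $|Z|^2$ and has mean $|Z|^2/2$. Each averaging round thus multiplies $u$ by at most $2^{-1/4}$. The other two mixing matrices have norms at most $1$ and $1+2\lambda<38$. Since $38\cdot2^{-6}<0.6$, we have

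$$\mathbb E|\Delta^t|^4\lesssim\gamma^4\quad\text{at all times}.\tag{7}$$

The average local gradient differs from $g$ by at most $L(\|\bar{\mathbf x}^t-z_b\|+|\Delta^t|)$. Grönwall therefore gives

$$\mathbb E\|\bar{\mathbf x}^t-z_b\|^2\lesssim\beta_b:=\gamma^2a_b+\gamma^4+\eta/n.\tag{8}$$

**Step 2: Linearization.** Put $\mathcal A(Z)=\frac1n\sum_iA_iZ_i$. By Taylor's theorem,

$$\tfrac1n\textstyle\sum_i\nabla f_i(\mathbf x_i^t)=g+\mathcal A(\Delta^t)+\mathcal O\big(\|\bar{\mathbf x}^t-z_b\|+|\Delta^t|^2\big).$$

Let $\hat\Delta^t$ follow the recursion for $\Delta^t$, with the same initial value, noises and mixing matrices, but with $\nabla f_i(\mathbf x_i^t)$ replaced by $\nabla f_i(z_b)$. Then $\mathbb E|\hat\Delta^t|^2\lesssim\gamma^2$. By (7) and (8),

$$\mathbb E|\Delta^t-\hat\Delta^t|^2\lesssim\gamma^2(\beta_b+\gamma^2)\lesssim\beta_b.$$

We obtain the decomposition in Lemma 1, with $\mathbb E\|e_b\|^2\lesssim\Gamma^2\beta_b$ and

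$$q_b=-\eta\sum_{t<B}(\bar\xi^t+y^t),\qquad y^t:=\mathcal A(\hat\Delta^t).$$

**Step 3: Cancellation.** Put $y_*=\frac1n\sum_iA_ig_i$. A local update and a mixing act on $y$ as

$$y\mapsto y-\eta y_*-\tfrac\eta n\textstyle\sum_iK_i\xi_i,\qquad y\mapsto\alpha_jy+(1-\alpha_j)\mathcal A(\hat\Delta\boldsymbol P).$$

The last term of each rule has conditional mean zero. For centered $Z$, a uniform permutation $\pi$, and $i\ne i'$,

$$\mathbb E\langle A_iZ_{\pi_i},A_{i'}Z_{\pi_{i'}}\rangle=-\frac1{n(n-1)}\sum_l\langle A_iZ_l,A_{i'}Z_l\rangle.$$

Hence $\mathbb E\|\mathcal A(Z\boldsymbol P)\|^2\lesssim|Z|^2/n$.

The weight $\alpha_0=0$ erases the initial value of $y$. At update $s$ of round $j$, the vector $y$ therefore equals $-(\gamma\kappa_j+\eta s)y_*$ plus a term with mean zero given $\mathcal F_b$ and second moment $\lesssim\gamma^2/n$. By (3), the multiples of $y_*$ sum to zero over the block. Thus

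$$\mathbb E[q_b\mid\mathcal F_b]=0,\qquad\mathbb E\|q_b\|^2\lesssim\Gamma(\eta/n+\gamma^3/n).$$

**Step 4: Learning rate.** Lemma 1 bounds the error by a constant times

$$\frac1{\gamma R}+\frac\gamma{nT}+\gamma^4+\frac{\gamma^3}n.$$

Take $\gamma$ to be a small constant times $\min\{nT\epsilon,\epsilon^{1/4},(n\epsilon)^{1/3}\}$, and $R$ a multiple of 26 of order $1/(\gamma\epsilon)$. If $T\le n^2$, the extra term is dominated by the other two, because

$$n^{-1/3}\epsilon^{-4/3}\le(nT\epsilon^2)^{-1/9}(\epsilon^{-5/4})^{8/9}.$$

In the dense version, Steps 1 and 2 still hold and $\mathcal A(\hat\Delta\boldsymbol J)=0$. The random part of $y$ then has second moment $\lesssim\gamma\eta/n$, so the term $\gamma^3/n$ disappears. This proves Theorem 4.

For Theorem 1, take $B=T$. The argument of Step 1 applies to both baselines. Lemma 1 then holds with $q_b=-\eta\sum_t\bar\xi^t$, $v=\gamma^2+\eta/n$ and $\beta_b=\gamma^2a_b+v$. Choose $\gamma$ of order $\min\{nT\epsilon,\sqrt\epsilon\}$. ∎

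# B Technical details for the lower bounds in Secs. 3 and 5

Fix a graph, a learning rate $\eta$ and $R\ge2$ such that (1) holds for all admissible problems. We derive constraints on $\eta$ and $R$ from one-dimensional problems. Gradients are exact unless stated otherwise. Put $\mu=L/2$.

## B.1 Constraints for every graph

**Lemma 3.** *We have $\gamma R\gtrsim1/\epsilon$, $\ \gamma^4\lesssim\epsilon$ and $\eta\lesssim n\epsilon$.*

*Proof.* **First constraint.** Take $f_i(x)=\omega x^2/2$ with $\omega=4\epsilon/f_0$, and start at a point where $f=f_0$. The squared gradient at update $t$ is $8\epsilon(1-\eta\omega)^{2t}$. If $\eta\omega N\le1/2$, this is always at least $2\epsilon$, contradicting (1). Hence $\gamma R=\eta N\gtrsim1/\epsilon$.

**Second constraint.** Let $h(0)=0$, and let $h'(x)$ be $x$ clipped to $[-L/(4M),L/(4M)]$. Then $h$ is even, convex and nonnegative. Take

$$f_i'(x)=\mu x+Mh(x)+\zeta s_i,$$

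where $\sum_is_i=0$ and every $s_i$ is $\pm1$, apart from one zero when $n$ is odd. Start at $0$. Here $L|x|/4\le|f'(x)|\le L|x|$.

By (1), some $N'\in[N/2,N)$ has $\mathbb Ef'(\bar x^{N'})^2\le3\epsilon$. Mixing preserves the mean, so

$$M\sum_{t<N'}\mathbb E\,\frac1n\sum_ih(x_i^t)=-\mu\sum_{t<N'}\mathbb E\bar x^t-\frac{\mathbb E\bar x^{N'}}\eta\lesssim N\sqrt\epsilon.\tag{9}$$

Consider one round at a node with $|s_i|=1$. Put $T'=\lfloor T/2\rfloor$ and $\Sigma=\sum_{s<T}|x_i^s|$. For $0\le s<T-T'$, the update rule gives

$$\eta T'\zeta\le|x_i^s|+|x_i^{s+T'}|+\eta L\Sigma.$$

Summing over $s$ gives $\eta\zeta T'(T-T')\le(2+\gamma L)\Sigma$. Hence $\Sigma/T\gtrsim\min\{\gamma,1\}$.

At least $R/3$ complete rounds precede $N'$. Jensen's inequality and (9) now give $\min\{\gamma,1\}^2\lesssim\sqrt\epsilon$. For small $\epsilon_0$, this means $\gamma^4\lesssim\epsilon$. In particular, $\gamma L$ is as small as we wish from now on.

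**Third constraint.** Take $f_i(x)=Lx^2/2$, start at $0$, and use independent noises $\pm\sigma$. For $t\ge N/2\ge1/(\eta L)$,

$$\mathbb E(\bar x^t)^2=\frac{\eta^2\sigma^2}n\sum_{s<t}(1-\eta L)^{2s}\gtrsim\frac\eta n.$$

By (1), $\eta\lesssim n\epsilon$. ∎

## B.2 Nonnegative graphs as random walks

Assume now that the graph is nonnegative. Fix a function $\varphi$ with $\varphi(x)=1+x$ on $[-1,1]$, $|\varphi|\le3$, $|\varphi'|\le1$, and $\varphi'$ 1-Lipschitz. For $s\in[-1,1]^n$, take

$$f_i'(x)=\mu x+\delta s_i\varphi(x),\qquad\delta=\min\{\mu/4,\ M,\ \zeta/3,\ \sqrt{\mu f_0}\},$$

and start at $0$. Assumptions 1–3 hold. Each update moves a model toward a local minimizer in $[-\frac13,\frac13]$ without overshooting, and mixing takes convex combinations. All iterates therefore stay in this interval, where the updates are affine.

Let a walker start at a uniform node. It stays in place during each round, and after round $r$ it moves from $i$ to $j$ with probability $W^{(r)}_{ij}$. Its position $i(t)$ is uniform at every time. Define

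$$x_0=0,\qquad x_{t+1}=(1-\eta\mu-\eta\delta s_{i(t)})x_t-\eta\delta s_{i(t)}.\tag{10}$$

Again $|x_t|\le\frac13$. Given the graph, induction shows that the model at node $j$ equals $\mathbb E[x_t\mid i(t)=j]$. Hence $\mathbb E\bar x^t=\mathbb Ex_t$. The law of the walk does not depend on $s$.

**Lemma 4** (Large steps). *If $\gamma\ge128/(\mu n)$, then $\gamma^2\lesssim\epsilon$.*

*Proof.* Draw the $s_i$ as independent uniform signs, and put $a=1-\eta\mu$ and $b=\eta\delta$. By (10),

$$x_t=-b\sum_{u<t}s_{i(u)}\prod_{u<u'<t}(a-bs_{i(u')}).$$

The binomial theorem gives

$$\mathbb E(a-bs_i)^m\ge a^m,\qquad\mathbb E[-s_i(a-bs_i)^m]\ge mba^{m-1}.$$

Fix the walk, and let $m_u$ count the times $u'\in(u,t)$ with $i(u')=i(u)$. Independence across nodes gives

$$\mathbb E_sx_t\ge b^2\sum_{u<t}m_ua^{t-u-1}.$$

Let $t\ge N/2$. The interval of length $1/(2\eta\mu)$ before $t$ contains at least $1/(4\gamma\mu)$ complete rounds, and $a^{t-u-1}\ge\frac12$ there. Each such round contributes at least $T(T-1)/2\ge T^2/4$ to $\sum_um_u$. Thus $\mathbb E\bar x^t\ge\gamma\delta^2/(32\mu)$.

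The minimizer of $f$ is $x^*=-\delta\bar s/(\mu+\delta\bar s)$, and

$$\mathbb Ex^*=\mathbb E\frac{\delta^2\bar s^2}{\mu(\mu+\delta\bar s)}\le\frac{2\delta^2}{\mu^2n}\le\frac{\gamma\delta^2}{64\mu}.$$

So $\mathbb E(\bar x^t-x^*)\gtrsim\gamma$ for $t\ge N/2$. Since $|f'(x)|\ge\frac\mu2|x-x^*|$, averaging (1) over $s$ proves the claim. ∎

**Lemma 5** (Small steps). *Suppose $\gamma<128/(\mu n)$, and let $m\ge1$ be an integer with $\gamma m\lesssim1$. For a window of $mT$ consecutive updates, let $\nu_i$ count those that the walker spends at node $i$. If every such window satisfies*

$$\mathbb E\|\nu\|^2-\frac{(mT)^2}n\ge\frac{(mT)^2}{2(m+1)},\tag{11}$$

*then $\gamma^2m\lesssim\sqrt\epsilon$.*

*Proof.* First fix any $s$ with $\sum_is_i=0$, so that $f'(x)=\mu x$. Equation (10) reads

$$\frac{1+x_{t+1}}{1+x_t}=1-\eta\Big(\frac{\mu x_t}{1+x_t}+\delta s_{i(t)}\Big).$$

Take logarithms and use $x/(1+x)\le x-x^2/2$ on $[-\frac13,\frac13]$. This gives

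$$\frac{\eta\mu}2x_t^2\le\eta\mu x_t+\eta\delta s_{i(t)}+\log\frac{1+x_{t+1}}{1+x_t}+C\eta^2.$$

The logarithms telescope, $\mathbb Es_{i(t)}=0$, and $\mu\mathbb Ex_t=\mathbb Ef'(\bar x^t)$. Lemma 3 gives $1/(\eta N)\lesssim\epsilon$ and $\eta^2\lesssim\eta/n\lesssim\epsilon$. Therefore

$$\frac1N\sum_{t<N}\mathbb Ex_t^2\lesssim\sqrt\epsilon+\frac1{\eta N}+\eta\lesssim\sqrt\epsilon.\tag{12}$$

Now take $s_i=(s_i'-\bar s')/2$, where the $s_i'$ are independent uniform signs. By (11),

$$\mathbb E\Big(\eta\sum_i\nu_is_i\Big)^2=\frac{\eta^2}4\Big(\mathbb E\|\nu\|^2-\frac{(mT)^2}n\Big)\ge\frac{\gamma^2m}{16}.$$

On the other hand, summing (10) over the window starting at $t$ gives

$$\delta\Big|\eta\sum_i\nu_is_i\Big|\le|x_t|+|x_{t+mT}|+\eta L\sum_{u=t}^{t+mT-1}|x_u|.$$

Since $\gamma m\lesssim1$ and $\gamma R\gtrsim1/\epsilon$, we have $mT\le N/2$. Square the last inequality, take expectations, and average over $t<N-mT$. Cauchy–Schwarz and (12) yield

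$$\gamma^2m\lesssim(1+\gamma^2m^2)\sqrt\epsilon\lesssim\sqrt\epsilon.\qquad∎$$

## B.3 Proofs of Theorems 2 and 5

Lemma 3 gives $R\gtrsim1/(\gamma\epsilon)$ and $\gamma\lesssim\min\{nT\epsilon,\epsilon^{1/4}\}$. Every graph therefore satisfies

$$R_\epsilon\gtrsim\frac1{nT\epsilon^2}+\frac1{\epsilon^{5/4}}.$$

**Theorem 5.** For a nonnegative graph with $\gamma<128/(\mu n)$, take $m=\lfloor n/2\rfloor-1\ge n/5$. A window meets at most $m+1\le n/2$ nodes, so Cauchy–Schwarz gives (11). Lemma 5 yields $\gamma\lesssim\epsilon^{1/4}/\sqrt n$. Together with Lemma 4, this shows that in all cases

$$\gamma\lesssim\max\{\epsilon^{1/2},\ \epsilon^{1/4}/\sqrt n\},$$

which gives the lower bound for nonnegative graphs.

The upper bounds follow from Theorems 1, 3 and 4, since $n/\epsilon\le\sqrt n\,\epsilon^{-5/4}$ when $\epsilon\le n^{-2}$. ∎

**Theorem 2.** Suppose that a window contains $c_r$ updates of round $r$, and let $i_r$ be the walker's node in that round. Then

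$$\mathbb E\|\nu\|^2-\frac{(mT)^2}n=\sum_{r,r'}c_rc_{r'}\Big(\Pr[i_r=i_{r'}]-\frac1n\Big).$$

The bracket equals $1-1/n$ when $r=r'$. It is always at least $-1/n$, and it vanishes when $|r-r'|\ge\lfloor n/4\rfloor$. Using $2c_rc_{r'}\le c_r^2+c_{r'}^2$, the sum is at least

$$\frac12\sum_rc_r^2\ge\frac{(mT)^2}{2(m+1)}.$$

Thus (11) holds for every $m$. Either Lemma 4, or Lemma 5 with $m=\lceil1/\gamma\rceil$, gives $\gamma\lesssim\sqrt\epsilon$. Hence $R\gtrsim\epsilon^{-3/2}$. ∎

# C Related works

**(i) Graphs and rates.** The constructions in [1, 3, 4, 5] aim at rapid global averaging. Analyses based on the spectral gap [2] or the full spectrum [9] yield an $\epsilon^{-3/2}$ term. Lower bounds for FedAvg appear in [6, 7, 16] and concern the complete graph. The convex-derivative example in Lemma 3 adapts the iterate-bias idea of [7]. Lipschitz Hessians and fourth moments were used for homogeneous local SGD in [17].

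**(ii) Moving models between nodes.** Teleportation [10], daisy-chaining [14] and sequential federated learning [15] pass models among nodes. The round-trip graph combines this idea with reversed orderings [11, 12]. Its analysis and the matching lower bound over all graphs are the contributions here.

**(iii) Bias correction.** Versini et al. [8] compute the first-order bias of DSGD on static graphs, which corresponds to the static $T=1$ case of (2). They remove it by extrapolating between two runs. The negative weight in Definition 4 resembles the reflection in FedSplit [13]. With a server, control variates [6] or minibatching in place of local updates [16] remove the heterogeneity term altogether. These methods change the update rule and are not subject to Theorem 5.

# D Limitations and future work

First, the bounds are tight in $n$, $T$ and $\epsilon$, but their dependence on $L,M,\sigma,\zeta,f_0$ is not optimized. The lower bounds use $\sigma>0$, so the noiseless optimum is not determined here.

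Second, the results concern a constant learning rate, data-independent graphs and the mean model. The proposed graphs require shared randomness and the ability to connect any pair of nodes. No experiments are reported.

Finally, it remains open whether a 1-peer graph attains the signed optimum when $T>n^2$.
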